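\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{obs}[teo]{Remark}
\newtheorem{defin}[teo]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\cd}{\mathcal D}
\newcommand{\ce}{\mathcal E}
\newcommand{\ch}{\mathcal H}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\Ga}{\Gamma}

\begin{document}

\begin{center}
{\Large\bf Higher order expansions for the overlap of the SK model}\\[1mm]
{\Large\bf at and near the critical temperature}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For the Sherrington--Kirkpatrick model at a fixed inverse temperature $\beta<1$, Bardina, M\'arquez-Carreras, Rovira and Tindel expanded the mean of a polynomial of the overlaps in powers of $1/N$. We obtain expansions to all orders at the critical point and on both sides of it. For $\beta^2=1+bN^{-1/3}$ the expansion is in powers of $N^{-1/3}$, with a remainder bound valid for $|\beta^2-1|\le N^{-1/4}$. The mean free energy has a similar expansion. For $\beta<1$ we make the expansion in $1/N$ uniform in the region $N(1-\beta^2)^3\ge1$. The main tool is a scaling identity derived from the cavity method.
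\end{abstract}

\section{Introduction}

We study the Sherrington--Kirkpatrick (SK) model without external field. Its configurations are the points of $\Sigma_N=\{-1,1\}^N$. Its Hamiltonian, and its partition function at inverse temperature $\beta\ge0$, are
$$
-H_N(\si)=\frac1{\sqrt N}\sum_{1\le i<j\le N}g_{i,j}\si_i\si_j,
\qquad Z_N=\sum_{\si\in\Sigma_N}e^{-\beta H_N(\si)},
$$
where the $g_{i,j}$ are independent standard Gaussian variables. We write $\langle\cdot\rangle$ for the average over independent samples (replicas) $\si^1,\si^2,\ldots$ from the Gibbs measure, and $\nu(f)=\be\langle f\rangle$. The overlap of two replicas is
$$
R_{l,l'}=\frac1N\sum_{i\le N}\si_i^l\si_i^{l'}.
$$

Products of overlaps are indexed by graphs. By a \emph{graph} we mean a finite family $\Ga$ of pairs $e=\{l,l'\}$ of distinct positive integers, called edges. Repetitions are allowed, and we add and subtract such families in the obvious way. Set
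$$
R_\Ga=\prod_{e\in\Ga}R_e,\qquad
X_\Ga=\prod_{\{l,l'\}\in\Ga}\si_N^l\si_N^{l'}R_{l,l'} .
$$
Let $k=|\Ga|$ be the number of edges and $\lambda$ the number of vertices of odd degree. The \emph{weight} of $\Ga$ is the integer $w=k+\lambda/2$. The graph is \emph{even} if $\lambda=0$, in which case $X_\Ga=R_\Ga$. If $\Ga$ is not even, then $\nu(R_\Ga)=0$ by spin flip symmetry.

For fixed $\beta<1$, central limit theorems for $\log Z_N$ and for the overlap can be found in \cite{ALR,CN,GT}. Bardina, M\'arquez-Carreras, Rovira and Tindel \cite[Theorem 1.1]{BMRT} proved that $\nu(X_\Ga)$ has a complete asymptotic expansion in powers of $1/N$; see \cite{BT} for multiple overlaps. Their remainder depends on $\beta$ in an unspecified way. Their recursion divides by $1-\beta^2$, so it gives nothing at $\beta=1$.

Talagrand \cite[Section 11.7]{Tbk} showed that the overlap remains asymptotically Gaussian when $N(1-\beta^2)^3\to\infty$. He conjectured that $N^{2/3}\nu(R_{1,2}^2)$ has a positive limit at $\beta=1$. Du and Huang found the order of magnitude in \cite{DH1}. In \cite{DH2} they proved the conjecture, without a rate, and described the limit law of $N^{1/3}R_{1,2}$ through the Airy$_1$ point process. Their method is a comparison with the spherical model, and the corresponding limit for $\beta=1+O(N^{-1/3})$ is stated as an expectation in \cite[Section 1.4]{DH2}. Cheng, Liu, Shao and Xu \cite{CLSX} extended the comparison of partition functions to $N^{-1/3}\sqrt{\log N}\lesssim\beta-1\ll N^{-1/4}$, and deduced limit laws for the free energy. These limit theorems concern the leading order.

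Our aim is to obtain all orders. The main result is the following.

\begin{teo}\label{teo1}
Let $\Ga$ be a nonempty graph of weight $w$. There are $C^\infty$ functions $A_j:\R\to\R$, $j\ge0$, such that for all $n\ge0$, $N\ge1$ and $\beta^2=1+bN^{-1/3}$ with $|b|\le N^{1/12}$,
$$
\Big|N^{w/3}\nu(X_\Ga)-\sum_{j=0}^{n-1}\frac{A_j(b)}{N^{j/3}}\Big|
\le K(\Ga,n)\,\frac{(1+|b|)^{w+4n}}{N^{n/3}} .
$$
In particular, $a_G(b)=\lim_N N^{|G|/3}\nu(R_G)$ exists for each even graph $G$ and each $b\in\R$. Every $A_j$ is a finite linear combination of functions $b^ia_G(b)$ with $i\ge0$ and $G$ even, where $a_\emptyset=1$.
\end{teo}

On the high temperature side we prove a uniform version of the theorem of \cite{BMRT}.

\begin{teo}\label{teo2}
Let $\Ga$ be a nonempty graph of weight $w$. There are polynomials $P_j$ such that for all integers $n\ge w/2$, and all $N,\beta$ with $N(1-\beta^2)^3\ge1$,
$$
\Big|\nu(X_\Ga)-\sum_{w/2\le j<n}\frac{P_j(\beta^2)}{N^j(1-\beta^2)^{3j-w}}\Big|
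\le\frac{K(\Ga,n)}{N^n(1-\beta^2)^{3n-w}} .
$$
\end{teo}

\begin{obs}
Fix $\epsilon>0$. The two theorems together expand $\nu(X_\Ga)$ with an error smaller than any prescribed power of $1/N$, uniformly for $0\le\beta^2\le1+N^{-1/4-\epsilon}$. Use Theorem \ref{teo2} if $1-\beta^2\ge N^{-3/10}$, and Theorem \ref{teo1} otherwise.
\end{obs}

The proof of Theorem \ref{teo1} is an algorithm which expresses the corrections in terms of the limits $a_G$. It does not give the limits themselves in closed form. We carry out its first step for $\nu(R_{1,2}^2)$, and treat the free energy at the same time. The subscripts $2$, $4$, $\triangle$, $\square$ will denote the graphs of $R_{1,2}^2$, $R_{1,2}^4$, $R_{1,2}R_{2,3}R_{1,3}$ and $R_{1,2}R_{2,3}R_{3,4}R_{1,4}$.

\begin{teo}\label{teo3}
For $\nu(R_{1,2}^2)$, the first two coefficients in Theorem \ref{teo1} are
$$
A_0(b)=a_2(b)>0,\qquad
A_1(b)=-1-\frac{d}{db}\Big(b^2a_2(b)+\frac{a_4(b)}6-3a_\square(b)\Big).
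$$
Moreover, there are $C^\infty$ functions $F_j$ such that for $n\ge1$ and $\beta^2=1+bN^{-1/3}$ with $|b|\le N^{1/12}$,
$$
\be\log Z_N=N\log2+\frac{\beta^2(N-1)}4-\frac{\log N}{12}
+\sum_{j=0}^{n-1}\frac{F_j(b)}{N^{j/3}}+O\Big(\frac{(1+|b|)^{4n}}{N^{n/3}}\Big).
$$
Here $F_0'=-a_2/4$ and $F_1=\frac b2+\frac{b^2}4a_2+\frac1{24}a_4-\frac34a_\square$.
\end{teo}

Thus at $\beta=1$,
$$
\nu(R_{1,2}^2)\sim\frac{a_2(0)}{N^{2/3}}+\frac{A_1(0)}{N}+\frac{A_2(0)}{N^{4/3}}+\cdots,
$$
where $a_2(0)$ is the constant identified in \cite{DH2}. The function $A_1$ is not identically zero (Remark \ref{sharp}), so the rate $N^{-1/3}$ cannot be improved for all $b$.

Theorem \ref{teo1} will be deduced from the next proposition, which compares two consecutive sizes at the same value of $b$.

\begin{prop}\label{flow}
Let $\Ga$ be an even graph with $k$ edges. Write $\nu_{N,t}$ for $\nu$ at size $N$ and $\beta^2=t$. Let $t_N=1+bN^{-1/3}\in[0,2]$ and $M\ge2$. Then
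$$
\Big(1+\frac1N\Big)^{k/3}\nu_{N+1,t_{N+1}}(R_\Ga)-\nu_{N,t_N}(R_\Ga)
$$
is a finite linear combination, with coefficients independent of $N$ and $b$, of terms
$$
(1-t_N)^iN^{-j}\nu_{N,t_N}(R_G),\qquad i,j\ge0,\quad G\mbox{ even},\quad i+3j+|G|\ge k+4,
$$
plus a remainder bounded by $K(\Ga,M)\,\nu_{N,t_N}(|R_{1,2}|^M)$.
\end{prop}

The point is that the terms with $i+3j+|G|\le k+3$ cancel. A rough bound on the overlap is then enough to make the increments of $N^{k/3}\nu(R_\Ga)$ summable in $N$, and summation replaces the division by $1-\beta^2$. This cancellation is a rigorous counterpart of the scaling of the cubic replica action, from which Parisi, Ritort and Slanina \cite{PRS} predicted the scaling variable and the logarithmic term in the free energy.

Section 2 sets up the cavity method. Section 3 displays the cancellation in the simplest case and contains the computations behind Theorem \ref{teo3}. Section 4 gives the rough bound. In Section 5 we prove Proposition \ref{flow} and Theorems \ref{teo1} and \ref{teo3}, and in Section 6 we prove Theorem \ref{teo2}.

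The constants $K$, and those implied by $O(\cdot)$, may change from line to line. They may depend on the graphs and on the orders of the moments and expansions involved, but never on $N$, $\beta$ or $b$.

\section{The cavity method}

From now on $t=\beta^2\in[0,2]$, $\tau=1-t$, and
$$
m_G=\nu_{N,t}(R_G),\qquad W=\frac{Z_N}{\be Z_N},\qquad \Lambda(N,t)=\be\log W,
$$
where $\be Z_N=2^Ne^{t(N-1)/4}$. H\"older's inequality gives $|m_G|\le\nu(|R_{1,2}|^{|G|})$. The process $\ch_{N,t}=-\beta H_N$ has covariance $\frac t2(NR_{1,2}^2-1)$.

We use the cavity interpolation of \cite[Chapter 1]{Tbk} in a form which, as in \cite{ASS}, also changes the couplings among the first $N$ spins. Write the points of $\Sigma_{N+1}$ as $(\si,\ep)$. Given $t'\ge0$, let $\nu_u$, $0\le u\le1$, be the averaged Gibbs expectation for the weights
$$
\exp\big(\sqrt u\,\ch_{N+1,t'}(\si,\ep)+\sqrt{1-u}\,\ch_{N,t}(\si)\big),
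$$
the two processes being independent. Under $\nu_u$, the symbol $R_{l,l'}$ denotes the overlap of the first $N$ spins, and $Y_{l,l'}=\ep_l\ep_{l'}R_{l,l'}$. Under $\nu_0$ the $\ep_l$ are uniform signs, independent of everything else. Hence
\begin{equation}\label{parity}
\nu_0\Big(\prod_{e\in G}Y_e\Big)=
\begin{cases}m_G&\mbox{if $G$ is even,}\\0&\mbox{otherwise.}\end{cases}
\end{equation}
In the system of size $N+1$ we have $X_e=(NY_e+1)/(N+1)$, so
\begin{equation}\label{end}
\nu_{N+1,t'}(X_\Ga)=\Big(1+\frac1N\Big)^{-k}\nu_1\Big(\prod_{e\in\Ga}\Big(Y_e+\frac1N\Big)\Big).
\end{equation}
The covariance of $\ch_{N+1,t'}$ minus that of $\ch_{N,t}$ is $C_{1,2}+\gamma/(2N)$, where
$$
C_e=\alpha Y_e-\frac\gamma2R_e^2,\qquad \alpha=\frac{Nt'}{N+1},\qquad\gamma=N(t-\alpha).
$$
Three choices of $t'$ will be used:
$$
\mbox{(A) } t'=t\Big(1+\frac1N\Big),\qquad
\mbox{(B) } t'=t,\qquad
\mbox{(C) } t'=1-\tau\Big(1+\frac1N\Big)^{-1/3}.
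$$
In each case $\alpha$ and $\gamma$ are affine in $\tau$, with coefficients that are smooth functions of $1/N\in[0,1]$. In particular they are bounded. Choice (A) gives $\alpha=t$ and $\gamma=0$. Choice (C) keeps $b$ fixed.

For an integer $s$, put
$$
S_1=\sum_{l<l'\le s}Y_{l,l'},\qquad S_2=\sum_{l<l'\le s}R_{l,l'}^2,\qquad S=\alpha S_1-\frac\gamma2S_2 .
$$
If a quantity agrees with a polynomial in $s$ for all large integers $s$, we write $[\,\cdot\,]_0$ for the value of that polynomial at $s=0$.

\begin{prop}\label{deriv}
Let $f$ be a function of $r$ replicas. Then $\frac{d^p}{du^p}\nu_u(f)=[\nu_u(fS^p)]_0$. For every $M\ge1$,
\begin{align}
\nu_1(f)&=\sum_{p<M}\frac{[\nu_0(fS^p)]_0}{p!}+O\big(\|f\|_\infty\,\nu(|R_{1,2}|^M)\big),\label{taylor}\\
-2\big(\Lambda(N+1,t')-\Lambda(N,t)\big)&=\frac\gamma{2N}+\sum_{p<M}\frac{[\nu_0(C_{1,2}S^p)]_0}{(p+1)!}+O\big(\nu(|R_{1,2}|^M)\big),\label{taylorF}
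\end{align}
where $\nu=\nu_{N,t}$ and the constants depend only on $r$ and $M$.
\end{prop}

\begin{proof}
Both processes have constant variance, so Gaussian integration by parts gives the usual formula
\begin{equation}\label{first}
\nu_u'(f)=\sum_{l<l'\le r}\nu_u(fC_{l,l'})-r\sum_{l\le r}\nu_u(fC_{l,r+1})+\frac{r(r+1)}2\nu_u(fC_{r+1,r+2}).
\end{equation}
The constant $\gamma/(2N)$ has disappeared because the coefficients add up to zero.

Let $h_v$ be the sum of the products $C_{e_1}\cdots C_{e_p}$ in which the indices larger than $r$ that occur are exactly $r+1,\ldots,r+v$. Since the replicas are exchangeable and $S$ is symmetric, for large $s$ we have
$$
\nu_u(fS^p)=\sum_{v=0}^{2p}\binom{s-r}v\nu_u(fh_v),\qquad
\nu_u(fS^{p+1})=\sum_{v=0}^{2p}\binom{s-r}v\nu_u(fh_vS).
$$
The first identity shows that $\nu_u(fS^p)$ is a polynomial in $s$, and that (\ref{first}) reads $\nu_u'(f)=[\nu_u(fS)]_0$. Apply this to each $fh_v$ in the second identity. We find that $[\nu_u(fS^{p+1})]_0$ is the derivative of $[\nu_u(fS^p)]_0$, which proves the first claim.

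For $f\ge0$, formula (\ref{first}) gives $|\nu_u'(f)|\le K\nu_u(f)$, hence $\nu_u(f)\le K\nu_0(f)$. Since $|C_e|\le K|R_e|$, H\"older's inequality now bounds the $M$-th derivative of $\nu_u(f)$, for any $f$, by $K\|f\|_\infty\nu(|R_{1,2}|^M)$. Taylor's formula yields (\ref{taylor}). Finally, integration by parts shows that the left side of (\ref{taylorF}) equals $\gamma/(2N)+\int_0^1\nu_u(C_{1,2})\,du$, and we expand the integrand in the same way.
\end{proof}

The same integration by parts gives, for $t>0$,
\begin{equation}\label{dt}
\partial_tm_G=\frac N2[\nu(R_GS_2)]_0,\qquad\partial_t\Lambda=-\frac14(Nm_2-1).
\end{equation}
We keep track of the terms in (\ref{taylor}) with the following notation.

\begin{defin}
A \emph{monomial} is an expression $\tau^iN^{-j}m_G$, with integers $i,j\ge0$ and $G$ even, possibly empty. Its \emph{degree} is $i+3j+|G|$. We write $\cd(d)$ for any function of $(N,t)$ with the following property: for every $M\ge2$, it differs by $O(\nu(|R_{1,2}|^M))$ from a finite linear combination, with coefficients independent of $N$ and $t$, of monomials of degree at least $d$. We write $\ce(d',d)$ if the monomials can be chosen to satisfy
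$$
2j+|G|\ge d'\qquad\mbox{and}\qquad 3j+|G|\ge d .
$$
\end{defin}

Every $\ce(d',d)$ is a $\cd(d)$. Since $m_2=N^{-2}\sum_{i,j}\be\langle\si_i\si_j\rangle^2\ge1/N$, we have $N^{-M}\le\nu(|R_{1,2}|^M)$ for $M\ge2$. A smooth function of $1/N$ may therefore be replaced by its Taylor polynomial. In particular, both classes are stable under multiplication by $\alpha$, $\gamma$ and powers of $1+1/N$. For choice (C) we have $\alpha=t+(\tau/3-t)/N+O(N^{-2})$, and so
\begin{equation}\label{ag}
\alpha=1-\tau+\cd(3),\quad\gamma=1-\frac43\tau+\cd(3),\quad
\alpha^2-\gamma=-\frac23\tau+\tau^2+\cd(3).
\end{equation}
The terms $\cd(3)$ in (\ref{ag}) involve only the empty graph.

\section{Expansion of $\nu(R_{1,2}^2)$ and of the free energy}

The first identity below is essentially the one in \cite[Section 3]{BMRT}, with the terms sorted by degree.

\begin{prop}\label{low}
We have
\begin{equation}\label{sd2}
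\tau m_2+2m_\triangle=\frac1N+4\tau m_\triangle-\frac{m_4}3+6m_\square+\cd(5),
\end{equation}
and, for choice (C),
\begin{equation}\label{flowF}
\Lambda(N+1,t')-\Lambda(N,t)=-\frac1{12N}-\frac13\Big(-\frac\tau{2N}+\frac{\tau^2m_2}4+\frac{m_4}{24}-\frac{3m_\square}4\Big)+\cd(5).
\end{equation}
\end{prop}

\begin{proof}
Put $U=[\nu(R_{1,2}^2S_2)]_0$. A nonempty even graph with at most four edges is a double edge, a triangle, a sum of two double edges, or a $4$-cycle. On $s$ vertices, the edge $\{1,2\}$ lies in $s-2$ triangles and $(s-2)(s-3)$ cycles of length $4$. So (\ref{parity}) gives
\begin{gather*}
[\nu_0(Y_{1,2}S_1)]_0=m_2,\qquad[\nu_0(Y_{1,2}S_1^2)]_0=-4m_\triangle,\\
[\nu_0(Y_{1,2}S_1^3)]_0=3U-2m_4+36m_\square,\qquad
[\nu_0(R_{1,2}^2S_1^2)]_0=[\nu_0(Y_{1,2}S_1S_2)]_0=U.
\end{gather*}

\emph{Study of $m_2$.} Take choice (A). Symmetry between the $N+1$ sites gives $\nu_{N+1,t'}(X_{1,2}^2)=\nu_{N+1,t'}(X_{1,2})$, that is,
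$$
\nu_1(Y_{1,2}^2)=\Big(1-\frac1N\Big)\nu_1(Y_{1,2})+\frac1N .
$$
By (\ref{taylor}), $\nu_1(Y_{1,2}^2)=m_2+U/2+\cd(5)$ and
$$
\nu_1(Y_{1,2})=tm_2-2t^2m_\triangle+\tfrac16(3U-2m_4+36m_\square)+\cd(5).
$$
This proves (\ref{sd2}).

\emph{Study of $\Lambda$.} Take choice (C). Up to $\cd(5)$, the right side of (\ref{taylorF}) is
\begin{multline*}
\frac\gamma{2N}-\frac\gamma2m_2+\frac12\Big(\alpha^2m_2+\frac{\gamma^2}4U\Big)
-\frac16\Big(4\alpha^3m_\triangle+\frac32\alpha^2\gamma U\Big)\\
+\frac{\alpha^4}{24}(3U-2m_4+36m_\square).
\end{multline*}
Insert (\ref{ag}). Up to $\cd(5)$ the terms in $U$ cancel, and there remains
$$
\frac1{2N}-\frac{2\tau}{3N}-\frac13(\tau m_2+2m_\triangle)+\frac{\tau^2m_2}2+2\tau m_\triangle-\frac{m_4}{12}+\frac{3m_\square}2 .
$$
Now use (\ref{sd2}), and then its consequence $2\tau m_\triangle=\tau/N-\tau^2m_2+\cd(5)$. The result is
$$
\frac1{6N}-\frac\tau{3N}+\frac{\tau^2m_2}6+\frac{m_4}{36}-\frac{m_\square}2+\cd(5),
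$$
which gives (\ref{flowF}).
\end{proof}

\section{A first bound on the overlap}

The following estimate contains logarithms, which will be removed later.

\begin{prop}\label{rough}
Let $N\ge2$ and $p\ge1$. Then $\nu(|R_{1,2}|^p)\le K\delta^p$, where
$$
\mbox{\rm(a) }\ \delta=\Big(\frac{\log N}{N\tau}\Big)^{1/2}\mbox{ if }t<1,
\qquad
\mbox{\rm(b) }\ \delta=\Big(|\tau|^3+\frac{\log N}N\Big)^{1/3}\mbox{ if }|\tau|\le\frac12 .
$$
\end{prop}

For each of the $N+1$ possible values $q$ of the overlap, set $W_q=W^2\langle\mathbf 1_{R_{1,2}=q}\rangle$. Then $W_q=W_{-q}$ and $\sum_qW_q=W^2$. We estimate a fractional moment of $W_q$ by Guerra's interpolation \cite{G}, applied to two coupled replicas as in \cite{T06}. A related cubic bound was obtained from random matrix estimates in \cite{CLSX}.

\begin{lema}\label{frac}
If $t<1$, then $\be W_q^{3/4}\le\exp(-3N\tau q^2/8)$. If $|\tau|\le1/2$, then
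$$
\be W_q^{3/4}\le\exp\big(KN|\tau|^3-N|q|^3/K\big).
$$
\end{lema}

\begin{proof}
Two independent uniform configurations have overlap $q$ with probability at most $e^{-Nq^2/2}$. Hence $\be W_q\le e^{-Nq^2/2}e^{t(Nq^2-1)/2}\le e^{-N\tau q^2/2}$, and Jensen's inequality gives the first bound.

For the second we may assume $q\ge0$. Let $z,z_1,\ldots,z_N$ be new independent standard Gaussian variables, and set
$$
V_u=4^{-N}\sum_{R_{1,2}=q}\exp\sum_{l=1,2}\Big(\sqrt u\,\ch_{N,t}(\si^l)+\sqrt{(1-u)tq}\sum_{i\le N}z_i\si_i^l\Big).
$$
Then $W_q=e^{-t(N-1)/2}V_1$. Dropping the constraint in $V_0$ gives
$$
\log\be V_0^{3/4}\le N\phi(tq),\qquad\phi(v)=\log\be\cosh^{3/2}(z\sqrt v).
$$
For two pairs $(\si^1,\si^2)$ and $(\si^3,\si^4)$, the covariance of the exponents at $u=1$ minus their covariance at $u=0$ is
$$
\Delta=\sum_{l=1,2}\ \sum_{l'=3,4}\Big(\frac t2(NR_{l,l'}^2-1)-tNqR_{l,l'}\Big)\ge-2tNq^2-2t .
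$$
When the pairs coincide it equals $\Delta_0=tN(1-2q-q^2)-2t$. Let $\langle\cdot\rangle_u$ be the average over two independent pairs drawn with the weights in $V_u$. Integration by parts gives
$$
\frac d{du}\log\be V_u^{3/4}
=\frac38\,\frac{\be\big[V_u^{3/4}(\Delta_0-\frac14\langle\Delta\rangle_u)\big]}{\be V_u^{3/4}}
\le\frac38\Big(tN\Big(1-2q-\frac{q^2}2\Big)-\frac{3t}2\Big).
$$
Consequently
\begin{equation}\label{guerra}
\frac1N\log\be W_q^{3/4}\le\phi(tq)-\frac34tq-\frac3{16}tq^2 .
\end{equation}

Another integration by parts shows that $\phi'(v)=\frac34+\frac38\theta(v)$, where
$$
\theta(v)=\frac{\be[\tanh^2(z\sqrt v)\cosh^{3/2}(z\sqrt v)]}{\be\cosh^{3/2}(z\sqrt v)}=v-\frac{v^2}2+O(v^3)\quad\mbox{as }v\to0.
$$
Both $\tanh^2y$ and $\cosh^{1/2}y$ increase with $|y|$, so they are positively correlated under any law. Replacing the exponent $3/2$ by $2$ in the ratio can therefore only increase it:
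$$
\theta(v)\le\frac{\be\sinh^2(z\sqrt v)}{\be\cosh^2(z\sqrt v)}=\tanh v<v\qquad(v>0).
$$
By the last two displays and compactness, $\theta(v)\le v-v^2/K$ on $[0,2]$. Hence $\phi(v)\le\frac34v+\frac3{16}v^2-v^3/K$ there. The right side of (\ref{guerra}) is thus at most $-\frac3{16}t\tau q^2-t^3q^3/K$, and Young's inequality concludes the proof.
\end{proof}

We also need the lower tail of $W$. Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality \cite{E} implies that, for a convex function $F$ of a standard Gaussian vector, the map $y\mapsto\Phi^{-1}(\bp(F\le y))$ is concave. The idea of using this for lower deviations is taken from \cite{PV}.

\begin{proof}[Proof of Proposition \ref{rough}]
Let $\ell=\log N$ in case (a), and $\ell=\log N+N|\tau|^3$ in case (b). Thus $\ell\ge\log2$. The function $y\mapsto y^{3/4}$ is subadditive, so in both cases Lemma \ref{frac} gives, for $x\ge1$,
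\begin{equation}\label{tails}
\be W^{3/2}\le e^{K\ell},\qquad
\be\big(W^2\langle\mathbf 1_{|R_{1,2}|\ge x\delta}\rangle\big)^{3/4}\le e^{K\ell-x^2\ell/K}.
\end{equation}
We claim that
\begin{equation}\label{lower}
\bp(W\le e^{-x\ell})\le e^{-x^2\ell/K}\qquad\mbox{for }x\ge K.
\end{equation}
This is trivial if $t=0$, so let $t>0$. Since $\be W=1$,
$$
\tfrac12\le\be[W\mathbf 1_{W>1/2}]\le(\be W^{3/2})^{2/3}\,\bp(W>1/2)^{1/3}.
$$
Therefore $\bp(W>1/2)\ge e^{-v^2/2}$, where $v=K_1\sqrt\ell$ for a numerical constant $K_1\ge1$.

The function $\log W$ is convex in $(g_{i,j})$ and unbounded above. So $\Psi(y)=\Phi^{-1}(\bp(\log W\le y))$ is concave, with values in $[-\infty,\infty)$. Recall that $e^{-y^2-2}\le1-\Phi(y)\le e^{-y^2/2}$ for $y\ge0$. The upper estimate gives $\Psi(-\log2)\le v$. The lower one and Markov's inequality give $\Psi(4v^2+2)\ge2v$. By concavity, for $x\ge K$,
$$
\Psi(-x\ell)\le v-v\,\frac{x\ell-\log2}{4v^2+2+\log2}\le-\frac{x\sqrt\ell}K .
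$$
This proves (\ref{lower}).

Since $y\le y^{3/4}$ on $[0,1]$, we deduce from (\ref{tails}) and (\ref{lower}) that
$$
\nu(\mathbf 1_{|R_{1,2}|\ge x\delta})\le\bp(W\le e^{-x\ell})+e^{3x\ell/2}\,e^{K\ell-x^2\ell/K}\le2e^{-x^2/K'}
$$
for $x\ge K'$, where $K'$ is a numerical constant. Integrating in $x$ finishes the proof.
\end{proof}

\section{Proof of the main result}

We first describe the terms produced by (\ref{taylor}) when $f=\prod_{e\in\Ga}(Y_e+1/N)$. Each one is obtained by choosing the factor $1/N$ on a subfamily $D$ of $j$ edges of $\Ga$, then a family $P$ of $p$ edges from $\alpha S_1$ and a family $Q$ of $q$ edges from $-\gamma S_2/2$. By (\ref{parity}), the term is a numerical multiple of
\begin{equation}\label{term}
\alpha^p\gamma^qN^{-j}m_G,\qquad G=\Ga-D+P+2Q,\qquad|G|=k-j+p+2q,
\end{equation}
and it is present only if $\Ga+D+P$ is even. From this we derive three transformations.

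\medskip
\noindent{\bf Transformation a.} \emph{From an arbitrary graph to even graphs.}

Every odd vertex of $\Ga$ must belong to an edge of $D+P$, so $j+p\ge\lambda/2$. Hence $2j+|G|=k+j+p+2q\ge w$ in (\ref{term}). By (\ref{end}), for each choice of $t'$,
\begin{equation}\label{tra}
\nu_{N+1,t'}(X_\Ga)=\ce(w,w).
\end{equation}

\medskip
\noindent{\bf Transformation b.} \emph{Symmetry between sites.}

Let $\Ga$ be even, and let $e=\{l,l'\}$ be an edge of $\Ga$ of multiplicity $\kappa\ge1$. Then
\begin{equation}\label{trb}
\tau m_\Ga=\frac{\kappa-1}N\,m_{\Ga-2e}
+t^2\Big[\sum_{c\le s,\ c\notin e}m_{\Ga-e+\{l,c\}+\{c,l'\}}\Big]_0+\ce(k,k+2),
\end{equation}
where the first term is absent if $\kappa=1$.

To see this, take choice (A), so that $q=0$ in (\ref{term}). The odd vertices of $\Ga-e$ are $l$ and $l'$. Symmetry between sites therefore gives $\nu_{N+1,t'}(X_\Ga)=\nu_{N+1,t'}(X_{\Ga-e})$, as in \cite{BMRT}. Since $X_e-1=N(Y_e-1)/(N+1)$, this reads
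$$
\nu_1(Y_ef)=\nu_1(f),\qquad f=\prod_{e'\in\Ga-e}\Big(Y_{e'}+\frac1N\Big).
$$
On the left side $D+P$ must be even. Either $j=p=0$, which gives $m_\Ga$, or $j+p\ge2$, and then $2j+|G|\ge k+2$.

On the right side $e+D+P$ must be even and $|G|=k-1-j+p$. Thus $j+p\ge1$ and $2j+|G|\ge k$. Moreover $3j+|G|=k-1+2j+p\ge k+2$, with three exceptions:
\begin{itemize}
\item $(j,p)=(0,1)$ forces $P=e$ and gives $tm_\Ga$;
\item $(j,p)=(1,0)$ forces $D$ to be one of the $\kappa-1$ other copies of $e$, and gives the first term of (\ref{trb});
\item $(j,p)=(0,2)$ forces $e+P$ to be a triangle. The two orderings of $P$ cancel the factor $1/2!$, and we get the second term of (\ref{trb}).
\end{itemize}
This proves (\ref{trb}).

\medskip
\noindent{\bf Transformation c.} \emph{Summation over an added double edge.}

For an even graph $\Ga$ with vertices in $\{1,\ldots,r\}$, set
$$
U_\Ga=[\nu(R_\Ga S_2)]_0,\qquad T_\Ga=[\nu(R_\Ga S_3)]_0,\qquad
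S_3=\sum_{l<l'<c\le s}R_{l,l'}R_{l',c}R_{l,c}.
$$
These are linear combinations of terms $m_G$ with $|G|=k+2$ and $|G|=k+3$ respectively. We claim that
\begin{equation}\label{trc}
\tau U_\Ga=\frac kN\,m_\Ga+3T_\Ga+\cd(k+4).
\end{equation}
For any pair $e=\{l,l'\}$, let $\kappa_e\ge0$ be its multiplicity in $\Ga$, and put
$$
B_e=\tau m_{\Ga+2e}-\frac{\kappa_e+1}N\,m_\Ga-t^2\sum_{c\le s,\ c\notin e}m_{\Ga+e+\{l,c\}+\{c,l'\}} .
$$
Formula (\ref{trb}) for the graph $\Ga+2e$ says that $[B_e]_0=\cd(k+4)$. Sum $B_e$ over all pairs $e\subset\{1,\ldots,s\}$, once directly and once using exchangeability. For large $s$ this gives
\begin{multline*}
\tau\nu(R_\Ga S_2)-\frac{k+\binom s2}N\,m_\Ga-3t^2\nu(R_\Ga S_3)\\
=\sum_{l<l'\le r}B_{l,l'}+(s-r)\sum_{l\le r}B_{l,r+1}+\binom{s-r}2B_{r+1,r+2}.
\end{multline*}
Both sides are polynomials in $s$, and at $s=0$ the right side is $\cd(k+4)$. Since also $(t^2-1)T_\Ga=\cd(k+4)$, we obtain (\ref{trc}).

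\begin{proof}[Proof of Proposition \ref{flow}]
Take $t=t_N$ and choice (C), so that $t'=t_{N+1}$. As $\Ga$ is even, $D+P$ must be even in (\ref{term}). Also $3j+|G|=k+2j+p+2q$. The only terms with $2j+p+2q\le3$ are therefore the following.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
$(j,p,q)$&$(0,0,0)$&$(0,2,0)$&$(0,0,1)$&$(0,3,0)$&$(1,1,0)$\\\hline
contribution&$m_\Ga$&$\frac12\alpha^2U_\Ga$&$-\frac12\gamma U_\Ga$&$\alpha^3T_\Ga$&$\alpha km_\Ga/N$
\end{tabular}
\end{center}
Indeed, $P$ is a double edge in the second case, a triangle with its $3!$ orderings in the fourth, and equal to $D$ in the fifth. Up to $\cd(k+4)$, the fifth contribution cancels the term $-km_\Ga/N$ produced by the prefactor in (\ref{end}). Using (\ref{ag}) and then (\ref{trc}), we find
$$
\nu_{N+1,t'}(R_\Ga)=m_\Ga-\frac\tau3U_\Ga+T_\Ga+\cd(k+4)=\Big(1-\frac k{3N}\Big)m_\Ga+\cd(k+4).
$$
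After multiplication by $(1+1/N)^{k/3}$, the right side becomes $m_\Ga+\cd(k+4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}]
Call $(b,N)$ \emph{admissible} if $N\ge256$ and $|b|\le2N^{1/12}$. This property is preserved when $N$ increases. We work with admissible pairs, at $t=t_N$. Put $L=1+|b|$, so that
\begin{equation}\label{adm}
|\tau|\le\tfrac12,\qquad L^4N^{-1/3}\le81 .
\end{equation}
For an even graph $G$, let $y_G(N)=N^{|G|/3}m_G$.

\medskip
\emph{Step 1: removal of the logarithm.} Let $\Ga$ be even with $k$ edges, and let $\rho=N^{-1/3}(L+\log N)$, which is bounded. By Proposition \ref{rough}(b), $\nu(|R_{1,2}|^M)\le K\rho^M$, and a monomial of degree $d$ is $O(\rho^d)$. Proposition \ref{flow} with $M=k+4$ gives
$$
|y_\Ga(N+1)-y_\Ga(N)|\le KN^{-4/3}(L+\log N)^{k+4}.
$$
Let $N_0$ be the least admissible size for the given $b$. By (\ref{adm}), the sum of these increments over $N\ge N_0$ is at most $K(L^{k+4}N_0^{-1/3}+1)\le KL^k$. Since $N_0\le KL^{12}$, we also have $|y_\Ga(N_0)|\le K(L+\log N_0)^k\le KL^k$. Hence $y_\Ga(N)$ converges to a limit $a_\Ga(b)$, and
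\begin{equation}\label{sharpmom}
|y_\Ga(N)|\le KL^k,\qquad\nu(|R_{1,2}|^M)\le K(LN^{-1/3})^M .
\end{equation}
The second bound follows from the first one for $R_\Ga=R_{1,2}^{2M}$.

\medskip
\emph{Step 2: even graphs.} Say that a function $y$ on admissible pairs is of \emph{type} $(d,n)$ if
$$
y=\sum_{h=0}^{n-1}c_h(b)N^{-h/3}+O(L^{d+4n}N^{-n/3}),\qquad|c_h(b)|\le KL^{d+4h},
$$
where each $c_h$ is a finite linear combination of functions $b^ia_G(b)$. By (\ref{adm}), a term $O(L^{d+4h}N^{-h/3})$ with $h\ge n$ can be absorbed in the remainder.

We prove by induction on $n$ that every $y_G$ is of type $(|G|,n)$. The case $n=0$ is (\ref{sharpmom}). Assume the statement for $n$. Then
\begin{equation}\label{type}
B=\cd(d),\ d\ge2\quad\Longrightarrow\quad N^{d/3}B\mbox{ is of type }(d,n).
\end{equation}
Indeed, expand $B$ with $M=d+n$. The remainder is handled by (\ref{sharpmom}). A monomial of degree $d'\ge d$ contributes
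$$
N^{d/3}\tau^iN^{-j}m_G=(-b)^iN^{-(d'-d)/3}y_G(N),
$$
which is of type $(d,n)$ because $i+|G|\le d'\le d+4(d'-d)$.

By Proposition \ref{flow} and (\ref{type}), $y_\Ga(N+1)-y_\Ga(N)=N^{-4/3}z(N)$ with $z$ of type $(k+4,n)$. Let $c_h$ be the coefficients of $z$. Summing from $N$ to infinity gives
\begin{equation}\label{sum}
y_\Ga(N)=a_\Ga(b)-\sum_{h=0}^{n-1}c_h(b)\sum_{v\ge N}v^{-(h+4)/3}+O\big(L^{k+4(n+1)}N^{-(n+1)/3}\big).
\end{equation}
By the Euler--Maclaurin formula, the inner sum has a complete asymptotic expansion of the form
$$
N^{-(h+1)/3}\Big(\frac3{h+1}+\frac1{2N}+\cdots\Big),
$$
with integer powers of $1/N$ in the parentheses. Since $|c_h|\le KL^{k+4(h+1)}$ and $|a_\Ga|\le KL^k$, the function $y_\Ga$ is of type $(k,n+1)$. This completes the induction.

\medskip
\emph{Step 3: arbitrary graphs.} A nonempty graph has $w\ge2$. By (\ref{tra}) with choice (C) and by (\ref{type}), $N^{w/3}\nu_{N+1,t_{N+1}}(X_\Ga)$ is of type $(w,n)$ for every $n$. Expand each power of $N$ in powers of $N+1$. Since $(N+1)^{1/12}\le2N^{1/12}$, this proves the stated estimate for all sizes larger than $256$, with $|A_j|\le KL^{w+4j}$. For the remaining sizes $|b|\le2$, and it suffices to enlarge $K$. The $A_j$ do not depend on $n$, by uniqueness of asymptotic expansions at fixed $b$.

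Finally, (\ref{dt}) shows that $\partial_by_G=\frac12N^{(|G|+2)/3}U_G$ is a fixed linear combination of functions $y_{G'}$. These converge locally uniformly in $b$. So $a_G$ is $C^1$, and its derivative is the same combination of the $a_{G'}$. Hence all the $a_G$ and $A_j$ are $C^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo3}]
Multiplying (\ref{sd2}) by $N$ and letting $N\to\infty$ gives $2a_\triangle=1+ba_2$. On the other hand $a_\triangle^2\le a_2a_4$ by H\"older's inequality. These two relations exclude $a_2(b)=0$. (Compare Chatterjee's lower bound on $\nu(|R_{1,2}|^3)$ at $\beta=1$, in \cite[Proposition 11.7.6]{Tbk}.)

Let $y(N)=\Lambda(N,t_N)+\frac1{12}\log N$. By (\ref{flowF}), $y(N+1)-y(N)=\cd(4)$. By (\ref{type}), this increment is $N^{-4/3}z(N)$ with $z$ of type $(4,n)$ for every $n$. So $y(N)$ has a limit $F_0(b)$, and summing as in (\ref{sum}) gives the expansion of $\be\log Z_N$ for admissible pairs. The sizes $N<256$ are covered by enlarging the constant, since the $F_j$ are bounded on $[-2,2]$. For $j\ge1$, $F_j$ is a combination of functions $b^ia_G$, hence smooth. Formula (\ref{flowF}) shows that the leading coefficient of $z$ is
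$$
c_0=-\frac13\Big(\frac b2+\frac{b^2a_2}4+\frac{a_4}{24}-\frac{3a_\square}4\Big),
$$
and the summation gives $F_1=-3c_0$.

By (\ref{dt}), $\partial_by=-\frac14(N^{2/3}m_2-N^{-1/3})$. Integrate over a bounded interval in $b$ and compare coefficients. We get $F_0'=-a_2/4$ and $A_1=1-4F_1'$, which is the stated formula.
\end{proof}

\section{The high temperature region}

In this section we assume $N\ge2$ and $x=N\tau^3\ge1/2$, and we set $\rho=(N\tau)^{-1/2}$. Then
\begin{equation}\label{rho}
\rho=\tau x^{-1/2},\qquad\frac1N=\tau\rho^2,\qquad\rho\le KN^{-1/3},\qquad\rho^2\le K\tau N^{-1/3}.
\end{equation}
We first remove the logarithm from Proposition \ref{rough}(a). Estimates of this kind, and the use of the sign of the cubic term, go back to Talagrand \cite[Section 11.7]{Tbk}. We include a proof of the form we need.

\begin{lema}\label{mom}
For every integer $p\ge0$, $\nu(R_{1,2}^{2p})\le K\rho^{2p}$.
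\end{lema}

\begin{proof}
We argue by induction, the case $p=0$ being trivial. By (\ref{trb}),
$$
\tau\nu(R_{1,2}^{2p})=\frac{2p-1}N\nu(R_{1,2}^{2p-2})-2t^2\nu(R_{1,2}^{2p-1}R_{1,3}R_{2,3})+\ce(2p,2p+2).
$$
The first term is $O(\tau\rho^{2p})$ by induction. In the second, expand $R_{1,2}^{2p-1}$ as a sum over sites and average over $\si^1,\si^2$ with $\si^3$ fixed. This produces a sum of squares, so $\nu(R_{1,2}^{2p-1}R_{1,3}R_{2,3})\ge0$ and the term may be dropped.

Expand the last term with $M=2p+2$. There are three kinds of monomials, and by (\ref{rho}) each is $O(\tau\rho^{2p})$.
\begin{itemize}
\item If $j=0$, then $|G|\ge2p+2$. By Proposition \ref{rough}(a), such a monomial is $O(\rho^{2p+2}\log^{p+1}N)$. So is the remainder.
\item If $j\ge1$ and $|G|\ge2p-1$, the same proposition gives $O(\tau\rho^{2p+1}\log^pN)$.
\item If $j\ge1$ and $|G|\le2p-2$, the induction hypothesis gives $O(\tau^j\rho^{2j+|G|})$, and $2j+|G|\ge2p$.
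\end{itemize}
Dividing by $\tau$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}]
We iterate as in \cite{BMRT}, while counting the powers of $\tau$. Call \emph{good} a term
$$
P(t)\,\tau^{w-3j-|G|}N^{-j}m_G,\qquad P\mbox{ a polynomial},\quad G\mbox{ even},\quad2j+|G|\ge w .
$$
By Lemma \ref{mom} and (\ref{rho}), it is $O(\tau^wx^{-j-|G|/2})$. All expansions below are taken with $M=3n$, so their remainders are $O(\tau^{3n}x^{-3n/2})$.

By (\ref{tra}) with choice (B), and since $3n\ge w$, the quantity $\nu_{N+1,t}(X_\Ga)$ is a finite sum of good terms plus $O(\tau^wx^{-n})$. Consider a good term with $G\ne\emptyset$ and $3j+|G|<3n$. Formula (\ref{trb}) gives
$$
m_G=\tau^{-1}\ce(|G|,|G|+1).
$$
Substituting this replaces the term by finitely many good terms with a strictly larger value of $3j+|G|$. The error is
$$
O\big(\tau^{w-3j-|G|-1}\,\tau^{3n}x^{-3n/2}\big)=O(\tau^wx^{-n}).
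$$
After at most $3n$ rounds, every term has $G=\emptyset$ or $3j+|G|\ge3n$. In the second case $j+|G|/2\ge n$, so the term is $O(\tau^wx^{-n})$. We conclude that, for some polynomials $\tilde P_j$,
$$
\nu_{N+1,t}(X_\Ga)=\sum_{w/2\le j<n}\tilde P_j(t)\,\tau^{w-3j}N^{-j}+O(\tau^{w-3n}N^{-n}).
$$

Now expand $N^{-j}$ in powers $(N+1)^{-j'}$ with $j'\ge j$. This preserves the form of the sum and of the remainder, because $\tau^{w-3j}=\tau^{3(j'-j)}\tau^{w-3j'}$. As $(N+1)\tau^3\ge1$ implies $x\ge1/2$, the theorem follows for all sizes at least $3$. For sizes $1$ and $2$ the hypothesis forces $\tau\ge2^{-1/3}$, and it suffices to enlarge $K$. The $P_j$ do not depend on $n$, by uniqueness of asymptotic expansions at fixed $t<1$.
\end{proof}

\begin{obs}\label{sharp}
For $\nu(R_{1,2}^2)$ it is shown in \cite{BMRT} that $P_1=1$ and $P_2(t)=-t(1+t)$. Let $b\le-1$, $N\ge b^{12}$ and $h=N^{-1/3}$. Theorem \ref{teo1} with $n=2$ and Theorem \ref{teo2} with $n=8$ give
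$$
A_0(b)+A_1(b)h+O(b^{10}h^2)=\sum_{j=1}^7P_j(1+bh)\,|b|^{2-3j}+O(b^{-22}).
$$
Write this for $N=\lceil b^{48}\rceil$ and for $8N$, subtract, and divide by $h/2$. Since $P_2'(1)=-3$, we obtain
$$
A_1(b)=3|b|^{-3}+O(b^{-6})\qquad\mbox{as }b\to-\infty .
$$
So for all sufficiently negative $b$, the convergence of $N^{2/3}\nu(R_{1,2}^2)$ has exact rate $N^{-1/3}$.
\end{obs}

\end{document}
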